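\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\allowdisplaybreaks

\title{High dimensional discriminant rules with an unknown well-conditioned covariance matrix: the classification boundary for weak signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High dimensional discriminant rules combine an estimator of the precision matrix with a shrinkage estimator of the mean difference. We determine how much the first ingredient can contribute, without assuming that it is consistent. We consider two equally likely Gaussian classes with $p$ features and $n\ge\log^3p$ observations per class. The covariance matrix is drawn from an arbitrary prior on matrices with eigenvalues bounded away from zero and infinity. The standardized mean differences are drawn independently from an arbitrary distribution on $[-A\sqrt{\log p},A\sqrt{\log p}]$. Up to a polylogarithmic factor and polylogarithmically many additional observations, one quantity decides whether classification is possible. It involves the covariance prior only through the diagonals of the inverted posterior means of the covariance matrix. Below the threshold every classifier is asymptotically a random guess, and above it a plug-in linear rule has vanishing error. A minimax version holds for every class of such matrices. When the features form known large blocks and the prior is rotation invariant within blocks, Lam's sample splitting estimator attains the threshold. In a conjugate example with rare and weak signals we obtain the exact boundary, which varies continuously with the ratio of sample size to block size.

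\medskip
\noindent{\bf Keywords}: High dimensional discriminant analysis; Classification boundary; Estimation of precision matrix; Empirical Bayes; Rare and weak signals
\end{abstract}

\section{Introduction}

Classification from many features and few observations is a routine task in genomics and imaging. For Gaussian classes with a common covariance matrix, Fisher's rule is optimal, but it involves the precision matrix and the mean difference. When the dimension exceeds the sample size, both have to be regularized.

For the precision matrix, the simplest choice is to ignore correlations, which gives the independence rule (IR) \cite{BL,FF}. The graphical lasso \cite{FHT} exploits sparsity. Linear shrinkage \cite{LW} and the sample splitting estimator of Lam \cite{Lam} (LAM) assume no structure. For the mean difference, nonparametric empirical Bayes methods have been used in both the $f$-modeling form \cite{GP} and the $g$-modeling form \cite{DZ}.

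Park, Baek and Park \cite{PBP} and Kim, Park and Park \cite{KPP} combine the two kinds of estimators by decorrelating first and shrinking afterwards. The experiments in \cite{KPP} show that the choice of precision estimator matters a great deal and that no choice is always best. Their theory does not address this choice, because it assumes that the precision matrix is estimated consistently. They close by asking how decorrelation interacts with the structure of the mean vector.

The published results on classification boundaries that we know of have the same limitation. The boundary for rare and weak signals was found for independent features by Donoho and Jin \cite{DJ} and by Ingster, Pouet and Tsybakov \cite{IPT}. The closest work to ours is that of Fan, Jin and Yao \cite{FJY}, who build on the innovated transformation of Hall and Jin \cite{HJ}. They treat precision matrices with unit diagonal and polylogarithmically many nonzero entries per row, either known or estimated entrywise at nearly the parametric rate; see also \cite{HJY}. When the covariance matrix cannot be estimated consistently, the errors of particular ridge-type rules have been computed for $p\asymp n$ \cite{DW,WJ}. Those formulas do not say what the best classifier can achieve for a general mean structure.

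This paper makes two contributions. Both concern well-conditioned covariance matrices and weak mean differences that are independent across the original features.

First, we find the classification boundary, up to logarithmic terms, for \emph{every} prior on the covariance matrix and \emph{every} distribution of the mean differences (Theorem \ref{thm:main}). The boundary is the one that would apply if the covariance matrix were known and equal to its posterior mean. Equivalently, correlation helps classification exactly to the extent that one can learn to predict each feature linearly from the others. A minimax version for arbitrary classes follows.

Second, we identify the quantity by which a precision estimator should be judged (Theorem \ref{thm:plug}). We use it to show that LAM attains the boundary when the features form known large blocks with rotation invariant priors. In an explicit example, only part of the benefit of knowing the covariance matrix is attainable, and we compute that part exactly.

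Section \ref{sec:rules} gives the model and the rules. Section \ref{sec:asymp} states the asymptotic results, and Section \ref{sec:examples} gives the examples. Section \ref{sec:concl} contains concluding remarks. All proofs are in the Appendix.

\section{Construction of discriminant rules}\label{sec:rules}

The training data are independent vectors $X_{ij}\sim N_p(\mu_i,\Sigma)$, $i=1,2$, and a new observation comes from either class with probability $1/2$. We write $R$ for the misclassification probability, averaged over the training data and all random parameters. Put
\[
\Omega=\Sigma^{-1},\quad \mu_D=\mu_1-\mu_2,\quad \|w\|_\Sigma^2=w^\top\Sigma w,\quad \ell=\log p,\quad \gamma=1/\ell .
\]
A linear rule with direction $w$, centered at the true midpoint, has error $\Phi\{-V(w)/2\}$, where $V(w)=w^\top\mu_D/\|w\|_\Sigma$.

Fix constants $\kappa\ge1$ and $A>0$, and let $p\to\infty$. We assume the following throughout.
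\begin{itemize}
\item[(A1)] $n\ge\ell^3$.
\item[(A2)] $\Sigma$ belongs to the set $\cM$ of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$.
\item[(A3)] The coordinates of $\theta=\sqrt{n/2}\,\mu_D$ are i.i.d.\ with distribution $G$ on $[-M,M]$, where $M=A\sqrt\ell$, and are independent of $\Sigma$. The midpoint $(\mu_1+\mu_2)/2$ is an arbitrary fixed vector.
\end{itemize}
With $n$ observations per class, $Z=\sqrt{n/2}\,(\bar X_1-\bar X_2)\sim N_p(\theta,\Sigma)$. Orthonormal within-class contrasts give vectors $\xi_1,\xi_2,\ldots$ that are i.i.d.\ $N_p(0,\Sigma)$ and independent of $(\theta,Z)$, given $\Sigma$.

Constants $C,c>0$ depend only on $\kappa$, $A$ and other quantities declared fixed. The $o(1)$ terms are uniform in $n$, $G$, the law of $\Sigma$ and the classifier. ``With high probability'' means with probability $1-o(1)$.

\subsection{Estimation of precision matrix}

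For $B\in\cM$, define the \emph{effective precision} of feature $j$ by
\begin{equation}\label{eq:eff}
\omega_j(B)=\frac{B_{jj}^2}{(B\Sigma B)_{jj}} .
\end{equation}
Its reciprocal is the mean squared error of predicting $x_j$ by $-\sum_{k\ne j}B_{jk}x_k/B_{jj}$ when $x\sim N_p(0,\Sigma)$. For example,
\[
\omega_j(I_p)=1/\Sigma_{jj},\qquad \omega_j(\Omega^{1/2})=\{(\Omega^{1/2})_{jj}\}^2\le\Omega_{jj}=\omega_j(\Omega).
\]
The last inequality is the reason for transforming with $\Omega$ instead of whitening, as observed in \cite{HJ,FJY}.

Let $m_0=2n+\lceil\ell^9\rceil$, $m_k=m_0+k\lceil\ell^4\rceil$ and $K=\lceil\ell^2\rceil$. Let $\hat S_k$ be the average of $\xi_i\xi_i^\top$ over $m_k<i\le m_{k+1}$. We use two families of estimators $\hat\Omega_0,\ldots,\hat\Omega_{K-1}\in\cM$.

The first is Bayesian. For a prior $\Pi$ on $\cM$, let
\[
\bar\Sigma_m=E(\Sigma\mid\xi_1,\ldots,\xi_m),\qquad \hat\Omega_k=\bar\Sigma_{m_k}^{-1}.
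\]
Note that $1/(\bar\Sigma_m^{-1})_{jj}=\min\{b^\top\bar\Sigma_mb:b_j=1\}$ is the smallest posterior expected error of a linear prediction of feature $j$ from the others.

The second is LAM \cite{Lam}, applied within each block of a known partition of the features. In a block, let $(u_i)$ be an orthonormal eigenbasis of the sample covariance matrix of $\xi_1,\ldots,\xi_{m_k}$, chosen uniformly at random in its kernel. Let $\hat d_i$ be $u_i^\top\hat S_ku_i$ truncated to $[1/\kappa,\kappa]$. The corresponding block of $\hat\Omega_k$ is $\sum_iu_iu_i^\top/\hat d_i$.

\subsection{Estimation of mean vector}

For $\theta_1\sim G$ and an independent $\zeta\sim N(0,1)$, define
\[
J_G(\omega)=E\big[\{E(\theta_1\mid\sqrt\omega\,\theta_1+\zeta)\}^2\big].
\]
This is the signal energy that the Bayes estimator, the target of both $f$- and $g$-modeling, recovers from one observation with precision $\omega$. It is nondecreasing in $\omega$ and at most $E\theta_1^2$.

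At the accuracy considered here, thresholding is enough to recover this energy. Given $B\in\cM$, put $\hat s_j^2=(B\hat S_KB)_{jj}$. For integers $1\le i\le2\kappa\ell$ and thresholds $t\in\gamma\mathbb Z\cap[1,\ell]$, define
\begin{equation}\label{eq:cand}
\psi_j=\sgn\{(BZ)_j\}\,1\{|(BZ)_j|>t\hat s_j,\ B_{jj}^2/\hat s_j^2\ge i\gamma\},\qquad w=B\diag(\hat s_j^{-1})\psi .
\end{equation}
This is innovated thresholding \cite{FJY}, studentized and restricted to the features that are predicted well.

\subsection{Construction of discriminant rules}\label{sec:rule}

The rule uses $n+\lceil\ell^{10}\rceil$ observations per class. The first $n$ give $Z$. The last $\lceil\ell\rceil$ give a separate mean difference $\hat\mu_D$ and midpoint $\hat\mu$. Contrasts within the first $n$ observations and within the unused ones supply the required $m_{K+1}$ vectors $\xi_i$.

The candidate directions are $\pm(1,\ldots,1)^\top$, $\pm Z$, and the nonzero vectors $\pm w$ from \eqref{eq:cand} with $B\in\{\hat\Omega_0,\ldots,\hat\Omega_{K-1}\}$. Let $\hat w$ maximize $w^\top\hat\mu_D/\|w\|_2$ over the candidates. We choose class 1 when
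\begin{equation}\label{eq:rule}
\delta(x^{new})=\hat w^\top(x^{new}-\hat\mu)>0 .
\end{equation}
The rule does not use $G$.

\section{Asymptotic results}\label{sec:asymp}

For a prior $\Pi$ on $\cM$, define the random variables
\begin{equation}\label{eq:I}
\omega_j^*=\inf_{m\ge m_0}(\bar\Sigma_m^{-1})_{jj},\qquad \cI=\sum_{j=1}^pJ_G(\omega_j^*+\gamma).
\end{equation}
The infimum discards any apparent precision that later observations would refute. If $\Sigma$ is known, then $\omega_j^*=\Omega_{jj}$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\Sigma\sim\Pi$ for an arbitrary prior $\Pi$ on $\cM$.
\begin{itemize}
\item[(a)] Every classifier based on $n$ observations per class, even one that knows $\Pi$, $G$ and the midpoint, satisfies, for all $\epsilon>0$,
\[
R\ge\tfrac12P(\cI\le\epsilon n)-C\sqrt\epsilon-o(1).
\]
\item[(b)] The rule \eqref{eq:rule} with $\hat\Omega_k=\bar\Sigma_{m_k}^{-1}$, based on $n+\lceil\ell^{10}\rceil$ observations per class, satisfies
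\[
R\le\tfrac12P(\cI\le n\ell^{14})+o(1).
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Thus classification is impossible when $\cI/n\to0$ in probability, and possible when $\cI/n>\ell^{14}$ with high probability. The exponents of $\ell$ have not been optimized.

Part (a) is the harder half. Given the data, the noise is a mixture of Gaussian vectors. Signals of size $\sqrt{\log p}$ are found through polynomially rare events, and the tails of a mixture need not be governed by its covariance matrix. A nonlinear classifier might therefore be expected to beat every rule built from $\bar\Sigma_m$. We rule this out by a reduction. From any classifier and a few more vectors $\xi_i$, we construct linear predictors of the individual features that account for its performance.

Part (b) rests on the following result, which involves no prior on $\Sigma$.

\begin{theorem}\label{thm:plug}
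Assume (A1)--(A3), and fix $C_0\ge0$. Let $\hat\Omega_0,\ldots,\hat\Omega_{K-1}\in\cM$ be any, possibly randomized, functions of $\xi_1,\ldots,\xi_{m_K}$. Uniformly in $\Sigma\in\cM$, the rule \eqref{eq:rule} satisfies
\[
R\le\tfrac12P\Big\{\max_k\sum_{j=1}^pJ_G\big(\omega_j(\hat\Omega_k)+C_0\gamma\big)\le n\ell^{12}\Big\}+o(1).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:plug}.\end{proof}

In particular, consistency of the precision estimator is not required. Since Theorem \ref{thm:main} is uniform in $\Pi$, it also gives the minimax boundary for any structural assumption on $\Sigma$.

\begin{corollary}\label{cor:minimax}
Assume (A1)--(A3) with $G$ given, and let $\mathcal S\subset\cM$ be any nonempty class. Put $H(x)=\sup_\Pi P(\cI\le xn)$, where $\Pi$ ranges over finitely supported priors on $\mathcal S$. The minimax error over $\mathcal S$ with $n$ observations per class is at least $H(\epsilon)/2-C\sqrt\epsilon-o(1)$ for all $\epsilon>0$. With $n+\lceil\ell^{10}\rceil$ observations per class it is at most $H(\ell^{14})/2+o(1)$, and a random mixture of rules \eqref{eq:rule} achieves this bound.
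\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Rare and weak signals}

Fix $\chi\in(0,1)$, $\beta\in((1-\chi)/2,1-\chi)$ and $r>0$. Suppose that
\begin{equation}\label{eq:rw}
n=\lfloor p^\chi\rfloor,\qquad P(\theta_j=\sqrt{2r\ell})=p^{-\beta}=1-P(\theta_j=0).
\end{equation}
Let $\rho(\beta)=\beta-1/2$ for $\beta\le3/4$ and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. The boundary for $\Sigma=I_p$ is $\rho_\chi(\beta)=(1-\chi)\rho\{\beta/(1-\chi)\}$ \cite{DJ,IPT}.

\begin{corollary}\label{cor:rw}
Under \eqref{eq:rw}, suppose that $\max_j|\omega_j^*-\omega|\to0$ in probability for a constant $\omega$. If $r<\rho_\chi(\beta)/\omega$, every classifier based on $n$ observations per class has $\liminf R\ge1/2$. If $r>\rho_\chi(\beta)/\omega$, the rule in Theorem \ref{thm:main}(b) has $R\to0$.
\end{corollary}

For known $\Sigma\in\cM$ with $\Omega_{jj}=1$, this gives the boundary of \cite{FJY} without any sparsity of $\Omega$.

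\subsection{Known blocks with unknown structure}

The IMVigor data analyzed in \cite{KPP} have 298 observations and seven known groups of 230 to 1583 correlated features. When blocks are comparable in size to the sample, their covariance matrices can be learned only in part.

\begin{corollary}\label{cor:lam}
Assume (A1)--(A3). Let $\Pi$ be supported on the matrices in $\cM$ that are block diagonal for a known partition, with all blocks of size at least $\ell^4$. Suppose that $\Pi$ is invariant under conjugation by block diagonal orthogonal matrices. Then Theorem \ref{thm:main}(b) also holds with the LAM estimators, which use neither $\Pi$ nor $G$.
\end{corollary}

This gives theoretical support for the good performance of LAM reported in \cite{PBP,KPP}, although our rule transforms with $\hat\Omega$ instead of $\hat\Omega^{1/2}$. In the conjugate case the boundary is explicit.

\begin{corollary}\label{cor:wishart}
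Assume \eqref{eq:rw}. Let the known blocks have common size $q\ge\ell^4$, with $2n/q\to y\in[0,\infty]$. Fix $\alpha>0$, and put $\nu=\lceil(1+\alpha)q\rceil$ and $\nu_0=\nu-q-1$. Let the blocks of $\Omega$ be independent Wishart matrices $W_q(\nu,I_q/\nu_0)$, conditioned on $\Sigma\in\cM$ for a sufficiently large fixed $\kappa$. Define
\[
r^*=\rho_\chi(\beta)\,\frac{\alpha}{1+\alpha}\Big(1+\frac1{\alpha+y}\Big).
\]
If $r<r^*$, every classifier based on $n$ observations per class has $\liminf R\ge1/2$. If $r>r^*$, the rule \eqref{eq:rule} with the LAM estimators has $R\to0$.
\end{corollary}

At $y=0$, $r^*$ is the boundary for independent features of unit variance, so the correlations are useless. At $y=\infty$, it is the boundary for known $\Sigma$. For every other $y$ it lies strictly between the two.

\section{Concluding Remarks}\label{sec:concl}

Under (A1)--(A3), the choice of a precision estimator for classification reduces to a regression problem: predict each feature from the others. Once this is done optimally, no method of estimating the mean difference, and no nonlinear classifier, moves the boundary by more than logarithmic terms.

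The results have limits. They need Gaussian noise, a bounded condition number and $n\ge\log^3p$, and the additional observations are negligible only when $n\gg\log^{10}p$. The prior $G$ acts on the original features, whereas the theory in \cite{KPP} places sparsity on the decorrelated features; that model is not covered. We have not shown that the $f$- and $g$-modeling estimators can replace thresholding in \eqref{eq:cand}. Finally, for a general prior, the posterior mean may be hard to compute.

\appendix

\section{Lemmas for Theorems \ref{thm:main} and \ref{thm:plug}}

Write $\bar\Phi=1-\Phi$ and $U(u)=\phi\{\Phi^{-1}(u)\}$, and let $\xi$ denote a generic $N_p(0,\Sigma)$ vector. We use four standard facts.
\begin{itemize}
\item[(F1)] $U(u)\ge\min(u,1-u)/2$, by concavity.
\item[(F2)] If $x\le C\sqrt\ell$ and $|x'-x|\le C\ell^{-1/2}$, then $\bar\Phi(x')\asymp\bar\Phi(x)$.
\item[(F3)] If $\hat S$ is the average of $N$ independent copies of $\xi\xi^\top$, then for fixed $b\ne0$ and $0<t<1$,
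\[
P(|b^\top\hat Sb/\|b\|_\Sigma^2-1|>t)\le2e^{-Nt^2/8}.
\]
\item[(F4)] For $\Sigma\in\cM$, adding independent $N_p(0,p^{-4}I_p)$ noise to $\xi$ changes its law by $O(p^{-3})$ in total variation.
\end{itemize}

The first lemma estimates an expected gradient without knowing $\Sigma$, with an error that is small relative to the probability of a rare event. The estimator is a Rao--Blackwell average over rotations of the sample. Hypercontractivity is used in a similar way in \cite{KR} to sample rare sets from subspheres.

\begin{lemma}\label{lem:grad}
Let $F:\mathbb R^p\to[0,1]$ be smooth with bounded derivatives. For $z\in\mathbb R^p$, put $u=EF(z+\xi)$ and $g=E\nabla F(z+\xi)$. Let $\Xi$ have $N$ independent $N_p(0,\Sigma)$ columns, let $0\le a\le1/N$, and let $X\sim N_p(z,a\Sigma)$ be independent of $\Xi$. Define
\[
\hat F(x)=\int F(x+\sqrt{1-a}\,\Xi v)\,dv,
\]
where $dv$ is the uniform probability on the unit sphere of $\mathbb R^N$. Then $E\hat F(X)=u$ and $\|g\|_\Sigma\le U(u)$. Moreover, there is an absolute constant $C_1$ such that, if $L\ge1$, $u\ge e^{-L}$ and $N\ge C_1L^3$, then
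\begin{equation}\label{eq:grad}
E\|\nabla\hat F(X)-g\|_\Sigma^2\le C_1u^2L^3/N .
\end{equation}
\end{lemma}

\begin{proof}
A linear change of variables reduces the statement to $z=0$ and $\Sigma=I_p$. For a unit vector $v$, the vector $Y_v=X+\sqrt{1-a}\,\Xi v$ is standard normal, so $E\hat F(X)=u$. For a unit vector $e$, we have $e^\top g=E\{F(\xi)e^\top\xi\}$. Given $u$, this is largest when $F$ is the indicator of a half-space, where it equals $U(u)$.

The cross-covariance of $Y_v$ and $Y_{v'}$ is $\tau I_p$, where $\tau=a+(1-a)v^\top v'$. Let $f_k$ be the squared norm of the degree $k$ Hermite component of $F$. Mehler's formula gives
\[
E\|\nabla\hat F(X)-g\|_2^2=\sum_{k\ge2}kf_kE\tau^{k-1},
\]
with $v,v'$ independent and uniform. Here $E\tau=a$ and $E\tau^2\le2/N$. Nelson's inequality \cite{Nel} states that $\sum_kt^kf_k\le\|F\|_{1+t}^2$ for $0<t\le1$. Hence
\[
\sum_kL^{-k}f_k\le u^{2L/(L+1)}\le e^2u^2 .
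\]
The term $k=2$ is therefore at most $2e^2u^2L^2/N$. For $k\ge3$ and $|\tau|\le1/(2L)$, we have $k|\tau|^{k-1}\le3\tau^2L^{3-k}$. These terms contribute at most $6e^2u^2L^3/N$.

The density of $v^\top v'$ is at most $\sqrt N(1-x^2)^{(N-3)/2}$. Since $a\le1/(4L)$, the density of $|\tau|$ on $(1/(2L),1]$ is at most $4\sqrt Ne^{-(N-3)/(32L^2)}$. Also $\int_0^1kx^{k-1}dx=1$ and $\sum_kf_k\le u\le e^Lu^2$. The remaining contribution is thus at most
\[
4\sqrt N\exp\{L-(N-3)/(32L^2)\}u^2,
\]
which is $O(u^2L^3/N)$ when $N/L^3$ exceeds a large absolute constant.
\end{proof}

Applying \eqref{eq:grad} to $1-F$ allows $u$ to be replaced by $\min(u,1-u)$ in both the hypothesis and the bound. Applying it to $(1+F)/2$ with $L=1$ gives, for every $F$ and $N\ge C_1$,
\begin{equation}\label{eq:gradbd}
E\|\nabla\hat F(X)\|_\Sigma^2\le C .
\end{equation}

The second lemma uses the single-crossing argument behind Lehmann's comparison of experiments \cite{Leh}.

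\begin{lemma}\label{lem:compare}
Let $\theta_1\sim G$, and let $W$ be square integrable. Suppose that for each real $h$ there is a function $u_h:[-M,M]\to(0,1)$ such that $\Phi^{-1}\circ u_h$ is $\lambda$-Lipschitz and $|P(W>h\mid\theta_1=t)-u_h(t)|\le\varepsilon$. Then
\[
E(\theta_1W)\le\big[\{J_G(\lambda^2)+8M^2\varepsilon\}\,EW^2\big]^{1/2}.
\]
\end{lemma}

\begin{proof}
The hypothesis is unchanged when $W$ is multiplied by a positive constant. It therefore suffices to show that $E(2\theta_1W-W^2)\le J_G(\lambda^2)+8M^2\varepsilon$. Truncating $W$ to $[-M,M]$ does not increase $(W-\theta_1)^2$, so
\[
2\theta_1W-W^2\le2\int_0^M(\theta_1-h)1\{W>h\}\,dh+2\int_{-M}^0(h-\theta_1)1\{W\le h\}\,dh .
\]
Let $Y=\lambda\theta_1+\zeta$ and $\hat\theta=E(\theta_1\mid Y)$. For $|h|\le M$, put $x=\lambda h-\Phi^{-1}\{u_h(h)\}$. By the Lipschitz condition, $P(Y>x\mid\theta_1=t)$ is at least $u_h(t)$ for $t\ge h$ and at most $u_h(t)$ for $t\le h$. Hence
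\[
E(\theta_1-h)1\{W>h\}\le E(\theta_1-h)1\{Y>x\}+2M\varepsilon\le E(\hat\theta-h)_++2M\varepsilon .
\]
Adding $E(h-\theta_1)$ gives $E(h-\theta_1)1\{W\le h\}\le E(h-\hat\theta)_++2M\varepsilon$. Integration over $h$ yields the bound $E\hat\theta^2+8M^2\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $\omega$ lie in a fixed compact subset of $(0,\infty)$, and put $J=J_G(\omega)$. Suppose that $E\theta_1^2\le\gamma/2$, $J\ge1/p$ and $J\ge\ell^3\{(E\theta_1)^2+(E\theta_1^2)^2\}$. For large $p$, there is $x\in[1,C\sqrt\ell]$ such that
\[
\Lambda=E\big[\bar\Phi(x-\sqrt\omega\,|\theta_1|)\,1\{|\theta_1|>\ell^{-1/2}\}\big]
\]
satisfies $\min\{\Lambda,\Lambda^2/\bar\Phi(x)\}\ge cJ/\ell^2$.
\end{lemma}

\begin{proof}
Let $Y=\sqrt\omega\,\theta_1+\zeta$. The posterior mean $\hat\theta=E(\theta_1\mid Y)$ is continuous and nondecreasing in $Y$, and $|\hat\theta|\le M$. Split $E\hat\theta^2$ over the $O(\ell)$ dyadic levels between $1/p$ and $M$. After changing the sign of $\theta_1$ if necessary, we find $h\in(0,M)$ and $x\in[-\infty,\infty)$ with $\{\hat\theta>h\}=\{Y>x\}$ and
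\[
h^2P_x\ge cJ/\ell,\qquad P_x=P(Y>x).
\]
Since $P_x\ge c/(p\ell^2)$, we have $x\le C\sqrt\ell$. Since $P(|\theta_1|\le\ell^{-1/2})\ge1/2$, (F2) gives $P_x\ge c\bar\Phi(x)$. Next,
\begin{align*}
hP_x\le E(\theta_1;Y>x)&=\bar\Phi(x)E\theta_1+E\big[\theta_1\{\bar\Phi(x-\sqrt\omega\,\theta_1)-\bar\Phi(x)\}\big]\\
&\le C\bar\Phi(x)\big(|E\theta_1|+\sqrt\ell\,E\theta_1^2\big)+M\Lambda\,1\{x\ge1\}.
\end{align*}
For $x<1$, this uses the mean value theorem and $\bar\Phi(x)\ge c$. For $x\ge1$, it uses the mean value theorem and $\phi(x)\le Cx\bar\Phi(x)$ on the event $\{|\theta_1|\le\ell^{-1/2}\}$.

The first term in the last line is at most $C\sqrt{P_xJ}/\ell$, whereas $hP_x\ge c\sqrt{P_xJ/\ell}$. Hence $x\ge1$ and $hP_x\le2M\Lambda$ for large $p$. It follows that $h^2P_x\le2M^2\Lambda$ and $h^2P_x\le CM^2\Lambda^2/\bar\Phi(x)$.
\end{proof}

\begin{lemma}\label{lem:var}
If $(\zeta_j)\sim N_p(0,\Gamma)$ with $\Gamma_{jj}=1$, then $\Var\sum_jf_j(\zeta_j)\le\|\Gamma\|_{op}\sum_j\Var f_j(\zeta_j)$ for all square integrable $f_j$.
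\end{lemma}

\begin{proof}
Let $c_{jk}$ be the normalized Hermite coefficients of $f_j$. The left side equals $\sum_{k\ge1}\sum_{i,j}c_{ik}c_{jk}(\Gamma_{ij})^k$. By the Schur product theorem, each entrywise power of $\Gamma$ has operator norm at most $\|\Gamma\|_{op}$.
\end{proof}

\section{Proof of Theorem \ref{thm:plug}}\label{app:plug}

There are $O(\ell^5)$ candidates, and they are independent of $\hat\mu_D$ given the parameters. With high probability, all of them satisfy $|w^\top(\hat\mu_D-\mu_D)|\le\ell^{-1/4}\|w\|_2$. Since they come in opposite pairs, this implies
\[
V(\hat w)\ge\kappa^{-1}\max_w|V(w)|-o(1).
\]
Given the parameters, the midpoint estimate $\hat\mu$ is independent of $\hat w$. The conditional error is therefore $\Phi[-V(\hat w)/\{2(1+1/(2\lceil\ell\rceil))^{1/2}\}]$.

Condition on $\Sigma$, the vectors $\xi_i$ and the estimators. By (F3), we may assume that $|\hat s_j^2/s_j^2-1|\le\gamma$ for all $j$ and all $B=\hat\Omega_k$, where $s_j^2=(B\Sigma B)_{jj}$. Suppose that some $B=\hat\Omega_k$ satisfies
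\begin{equation}\label{eq:large}
\sum_jJ_G(\omega_j+C_0\gamma)>n\ell^{12},\qquad\omega_j=\omega_j(B)\in[\kappa^{-5},\kappa].
\end{equation}
It suffices to show that, with high probability, some candidate has
\[
V(w)^2=\frac{2(w^\top\theta)^2}{n\|w\|_\Sigma^2}\ge\ell .
\]

If $p(E\theta_1)^2\ge n\ell^6$, take $w=(1,\ldots,1)^\top$. Then $w^\top\theta$ has mean at least $\sqrt{pn}\,\ell^3$ in absolute value and variance at most $Cp\ell$, so Chebyshev's inequality suffices. If $p(E\theta_1^2)^2\ge n\ell^6$, take $w=Z$. Then $w^\top\theta$ has mean $pE\theta_1^2\ge\sqrt{pn}\,\ell^3$ and variance at most $C\ell pE\theta_1^2$, while $E\|w\|_2^2\le Cp\ell$. This again suffices.

We may therefore assume that $p(E\theta_1)^2<n\ell^6$ and $p(E\theta_1^2)^2<n\ell^6$. Since \eqref{eq:large} implies $pE\theta_1^2>n\ell^{12}$, we obtain $E\theta_1^2\le\ell^{-6}$.

\medskip\noindent\textit{Step 1: Choice of the candidate.}
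Group the indices by the integer part of $B_{jj}^2/(\gamma\hat s_j^2)$. There are $O(\ell)$ groups. Hence there are an integer $i$ and a number $\omega=i\gamma+C\gamma$ such that $T=\{j:B_{jj}^2/\hat s_j^2\ge i\gamma\}$ satisfies
\[
|T|J_G(\omega)\ge cn\ell^{11},\qquad\omega_j\ge\omega-C\gamma\quad(j\in T).
\]
The hypotheses of Lemma \ref{lem:threshold} hold, and it gives $x$ and $\Lambda$ with
\begin{equation}\label{eq:T}
|T|\min\{\Lambda,\Lambda^2/\bar\Phi(x)\}\ge cn\ell^9 .
\end{equation}
Take the candidate \eqref{eq:cand} with this $i$ and with the smallest grid point $t\ge x$. Write $(BZ)_j/s_j=\eta_j+\zeta_j$, where $\eta_j=(B\theta)_j/s_j$. The $\zeta_j$ are standard normal, and their correlation matrix has bounded operator norm. For $j\in T$,
\[
\psi_j=\sgn(\eta_j+\zeta_j)\,1\{|\eta_j+\zeta_j|>t_j\},\qquad t_j=t\hat s_j/s_j=x+O(\ell^{-1/2}).
\]

\medskip\noindent\textit{Step 2: The signals survive the transformation.}
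Write $\eta_j=\sqrt{\omega_j}\,\theta_j+\Delta_j$, where $\Delta_j=\sum_{k\ne j}B_{jk}\theta_k/s_j$ is independent of $\theta_j$. We have $\Var\Delta_j\le C\ell^{-6}$ and $\sum_j(E\Delta_j)^2\le Cn\ell^6$. Thus at most $Cn\ell^8$ indices have $|E\Delta_j|>\gamma$. By \eqref{eq:T}, the set $T'$ of the other indices in $T$ has size at least $|T|/2$. For $j\in T'$, $P(|\Delta_j|>2\gamma)\le C\ell^{-4}$.

Let $c_1=\kappa^{-5/2}/2$, and put
\[
a_j=\bar\Phi(t_j-|\eta_j|),\qquad T_1=\{j\in T:|\eta_j|\ge c_1\ell^{-1/2}\},\qquad Q=\sum_{j\in T_1}a_j .
\]
Suppose that $j\in T$, $|\theta_j|>\ell^{-1/2}$ and $|\Delta_j|\le2\gamma$. Then $j\in T_1$ and $|\eta_j|\ge\sqrt\omega\,|\theta_j|-C\ell^{-1/2}$. By (F2),
\[
Q\ge c\sum_{j\in T'}\bar\Phi(x-\sqrt\omega\,|\theta_j|)\,1\{|\theta_j|>\ell^{-1/2}\}\,1\{|\Delta_j|\le2\gamma\}.
\]
Without the last indicator, this is a sum of independent $[0,1]$-valued variables whose mean $|T'|\Lambda$ tends to infinity. The part removed by that indicator has mean at most $C\ell^{-4}|T'|\Lambda$. Hence $Q\ge c|T|\Lambda$ with high probability.

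\medskip\noindent\textit{Step 3: The separation.}
Condition on such a $\theta$, and put $D=Q+|T|\bar\Phi(x)$. By (F2), $a_j\le C\bar\Phi(x)$ for $j\in T\setminus T_1$. Therefore
\[
E\|w\|_\Sigma^2\le CE\|\psi\|_2^2\le C\sum_{j\in T}a_j\le CD .
\]
Next, $w^\top\theta=\sum_{j\in T}(s_j/\hat s_j)\eta_j\psi_j$. The inequality $\bar\Phi(t+h)\le e^{-2th}\bar\Phi(t-h)$ for $h\ge0$ gives
\[
E(\eta_j\psi_j)\ge|\eta_j|\,(1-e^{-2t_j|\eta_j|})\,a_j\ge0 .
\]
Summing over $T_1$, we obtain $E(w^\top\theta)\ge cQ/\ell$.

We also have $\Var(\eta_j\psi_j)\le C\ell a_j$. If $|\eta_j|\le2t_j$, this follows from $E\psi_j^2\le2a_j$. Otherwise $a_j\ge1/2$ and $\Var\psi_j\le4\bar\Phi(|\eta_j|/2)$, which gives the same bound. Lemma \ref{lem:var} now yields $\Var(w^\top\theta)\le C\ell D$.

Finally, $Q^2/D\ge cn\ell^9$ by \eqref{eq:T}. The inequalities of Chebyshev and Markov show that $V(w)^2\ge\ell$ with high probability. \qed

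\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection*{Claim I: the lower bound (a)}

The proof has three steps. Step 1 turns the classifier into a vector $w$ that is correlated with $\theta$. Step 2 bounds this correlation in terms of certain slopes $\lambda_j$. Step 3 turns these slopes into linear predictors and concludes that $\lambda_j^2\le\omega_j^*+\gamma$.

\medskip\noindent\textit{Step 1.}
We may take the midpoint to be zero. Changing the signs in class 2 makes the training data $2n$ i.i.d.\ $N_p(\mu_D/2,\Sigma)$ vectors. Let $F(x)$ be the probability that the trained classifier assigns $x$ to class 1, convolved with $N_p(0,p^{-4}I_p)$. By (F4),
\[
1-2R=E\{F(\mu_D/2+\xi)-F(-\mu_D/2+\xi)\}+o(1).
\]
Let $N=\lceil\ell\rceil$ and $a=1/(N+2)$. For the purpose of the proof, draw $N+2$ further observations from $N_p(\mu_D/2,\Sigma)$. Write their mean as $\bar X=\mu_D/2+\sqrt a\,\xi'$. Their contrasts give one vector $\xi''$ and a matrix $\Xi$ with $N$ columns. Define $\hat F$ as in Lemma \ref{lem:grad}. Following the Maurey--Pisier rotation argument \cite{Pis}, put
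\[
X_s=\bar X\sin s+\sqrt a\,\xi''\cos s,\qquad w=\frac12\int_{-\pi/2}^{\pi/2}\nabla\hat F(X_s)\cos s\,ds .
\]
Given the parameters, $X_s\sim N_p(\mu_D\sin s/2,\,a\Sigma)$, where $\mu_D\sin s/2$ means $(\sin s)\mu_D/2$. Its derivative in $s$ is
\[
(\cos s)\mu_D/2+\sqrt a\,(\xi'\cos s-\xi''\sin s),
\]
and the second term is independent of $(F,\Xi,X_s)$. Integrating along this path and using \eqref{eq:gradbd}, we obtain
\begin{equation}\label{eq:w}
E\big|\hat F(\bar X)-\hat F(-\bar X)-w^\top\mu_D\big|\le C\sqrt a,\qquad E\|w\|_2^2\le C .
\end{equation}
By Lemma \ref{lem:grad}, $E\{\hat F(\bar X)-\hat F(-\bar X)\}=1-2R+o(1)$. Since $\hat F$ takes values in $[0,1]$, every event $\mathcal A$ satisfies
\begin{equation}\label{eq:adv}
1-2R\le P(\mathcal A^c)+E(w^\top\mu_D;\mathcal A)+o(1).
\end{equation}

Round each $w_j$ toward zero to a multiple of $p^{-2}$, and replace it by zero if $|w_j|>p^2$. This changes $w^\top\mu_D$ by $o(1)$ in $L^1$ and does not increase $\|w\|_2$. Thus \eqref{eq:adv} and the second bound in \eqref{eq:w} remain valid.

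An orthogonal transformation of all $2n+N+2$ observations gives
\[
Z'=\varrho\,\theta+\xi\qquad\text{and}\qquad\mathcal D=(\xi_1,\ldots,\xi_{2n+N+1}),
\]
where $\varrho^2=1+(N+2)/(2n)=1+O(\gamma^2)$ by (A1). We regard $w$ as a function of $(Z',\mathcal D)$. Extend $\mathcal D$ to an infinite sequence $(\xi_i)$, conditionally i.i.d.\ given $\Sigma$, and define $\cI$ from this sequence.

\medskip\noindent\textit{Step 2.}
Let $\theta_{-j}$ be $\theta$ with its $j$th coordinate set to zero, and let $\zeta\sim N_p(0,I_p)$ be independent of everything else. For real $h$, define
\[
F_{jh}(z)=p^{-2}+(1-2p^{-2})\,P\{w_j(z+\varrho\,\theta_{-j}+p^{-2}\zeta,\mathcal D)>h\mid\mathcal D\}.
\]
These functions are smooth with bounded derivatives. They depend on $\mathcal D$ and $G$, but not otherwise on $\Sigma$. Because of the rounding, $O(p^4)$ fixed values of $h$ give all of them. For fixed $(\mathcal D,\Sigma)$, put
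\[
u_{jh}(t)=EF_{jh}(\varrho te_j+\xi),\qquad\lambda_j=\max_h\max_{|t|\le M}\big|(\Phi^{-1}\circ u_{jh})'(t)\big| ,
\]
where $e_j$ is the $j$th coordinate vector. By (F4), $u_{jh}(t)$ is within $Cp^{-2}$ of $P(w_j>h\mid\theta_j=t,\mathcal D,\Sigma)$. Apply Lemma \ref{lem:compare} to each coordinate and then use the Cauchy--Schwarz inequality. For large $p$,
\[
E(w^\top\theta\mid\mathcal D,\Sigma)\le\Big\{1+\sum_jJ_G(\lambda_j^2)\Big\}^{1/2}\big\{E(\|w\|_2^2\mid\mathcal D,\Sigma)\big\}^{1/2}.
\]
Take $\mathcal A=\{\sum_jJ_G(\lambda_j^2)\le\epsilon n\}$ in \eqref{eq:adv}. Since $\mu_D=\sqrt{2/n}\,\theta$, we obtain
\begin{equation}\label{eq:lower}
R\ge\tfrac12P(\mathcal A)-C\sqrt\epsilon-o(1).
\end{equation}

\medskip\noindent\textit{Step 3.}
Write $u=u_{jh}(t)$ and $g=E\nabla F_{jh}(\varrho te_j+\xi)$. Then
\[
(\Phi^{-1}\circ u_{jh})'(t)=\varrho\,g_j/U(u).
\]
Lemma \ref{lem:grad} gives $\|g\|_\Sigma\le U(u)$, so $\lambda_j\le C$. Differentiating the Gaussian density shows that $|u_{jh}''|\le C$. With (F1), this gives $|(\Phi^{-1}\circ u_{jh})''|\le Cp^2$. Fix a grid of mesh $p^{-3}$ in $[-M,M]$. For each $j$, some pair $(h,t)$ with $t$ in the grid then satisfies
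\begin{equation}\label{eq:slope}
\varrho\,|g_j|/U(u)\ge\lambda_j-C/p .
\end{equation}
This pair depends only on $(\mathcal D,\Sigma)$.

Split the next vectors $\xi_i$ into $\lceil3\ell\rceil$ batches of size $\lceil\ell^{15/2}\rceil$. For each batch, each $j$, each $h$ and each grid point $t$, form $b=\nabla\hat F_{jh}(\varrho te_j)$ as in Lemma \ref{lem:grad} with $a=0$. This produces a collection $\mathcal B$ of at most $p^9$ vectors, all computed without knowing $\Sigma$.

Consider the pair in \eqref{eq:slope}. By \eqref{eq:grad} with $L=2\ell$, (F1) and Markov's inequality, each batch gives $\|b-g\|_\Sigma\le\gamma^2U(u)$ with conditional probability at least $1/2$. The batches are conditionally independent, and $p\,2^{-3\ell}\to0$. Thus, with high probability, every $j$ has a successful batch, and
\begin{equation}\label{eq:probe}
\max_{b\in\mathcal B}\frac{b_j^2}{\|b\|_\Sigma^2}\ge\lambda_j^2-C\gamma^2\qquad\text{for all }j ,
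\end{equation}
with the convention $0/0=0$.

Let $\hat S$ be the average of $\xi_i\xi_i^\top$ over the next $\lceil\ell^6\rceil$ vectors. For large $p$, fewer than $m_0$ vectors have now been used. Let $\mathcal E$ be the event that
\[
\big|b^\top\hat Sb-\|b\|_\Sigma^2\big|\le\gamma^2\|b\|_\Sigma^2\qquad\text{for all }b\in\mathcal B .
\]
By (F3), $P(\mathcal E^c)\le1/p$. Let $\cF_m=\sigma(\xi_1,\ldots,\xi_m)$. By Doob's maximal inequality, with high probability $\mathcal E$ occurs and $P(\mathcal E^c\mid\cF_m)\le\gamma^2$ for all $m$. In that case, for every $m\ge m_0$ and $b\in\mathcal B$,
\[
b^\top\bar\Sigma_mb=E(\|b\|_\Sigma^2\mid\cF_m)\le\frac{b^\top\hat Sb}{1-\gamma^2}+\kappa\gamma^2\|b\|_2^2\le(1+C\gamma^2)\|b\|_\Sigma^2 .
\]
The Cauchy--Schwarz inequality gives $b_j^2\le(\bar\Sigma_m^{-1})_{jj}\,b^\top\bar\Sigma_mb$. Combining this with \eqref{eq:probe}, we find that, with high probability,
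\[
\lambda_j^2\le\omega_j^*+C\gamma^2\le\omega_j^*+\gamma\qquad\text{for all }j .
\]
Hence $P(\mathcal A)\ge P(\cI\le\epsilon n)-o(1)$, and \eqref{eq:lower} proves (a).

\subsection*{Claim II: the upper bound (b)}

Let $\hat\Omega_k=\bar\Sigma_{m_k}^{-1}$, which lies in $\cM$. Put
\[
\bar\omega_{jk}=(\hat\Omega_k)_{jj},\qquad\hat v_{jk}=(\hat\Omega_k\hat S_k\hat\Omega_k)_{jj}/\bar\omega_{jk}^2,\qquad W_{jk}=J_G(\bar\omega_{jk}+\gamma).
\]
Since $E(\hat S_k\mid\cF_{m_k})=\bar\Sigma_{m_k}$, we have $E(\hat v_{jk}\mid\cF_{m_k})=1/\bar\omega_{jk}$. By Markov's inequality, the event $\{\hat v_{jk}\le(1+\gamma)/\bar\omega_{jk}\}$ has conditional probability at least $\gamma/2$. The weights $W_{jk}$ are $\cF_{m_k}$-measurable. Therefore the event
\[
\mathcal E_k=\Big\{\sum_jW_{jk}\,1\{\hat v_{jk}\le(1+\gamma)/\bar\omega_{jk}\}\ge\frac\gamma4\sum_jW_{jk}\Big\}
\]
has conditional probability at least $\gamma/4$ given $\cF_{m_k}$. It belongs to $\cF_{m_{k+1}}$, so the probability that no $\mathcal E_k$ with $k<K$ occurs is at most $(1-\gamma/4)^K=o(1)$.

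By (F3), with high probability $|\hat v_{jk}\,\omega_j(\hat\Omega_k)-1|\le\gamma$ for all $j$ and $k$. Also $\sum_jW_{jk}\ge\cI$ by \eqref{eq:I}. Hence, for a constant $C_0$ depending only on $\kappa$, with high probability
\begin{equation}\label{eq:stage}
\max_k\sum_jJ_G\big(\omega_j(\hat\Omega_k)+C_0\gamma\big)\ge\gamma\,\cI/4 .
\end{equation}
Theorem \ref{thm:plug} now gives (b). \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The lower bound follows from Theorem \ref{thm:main}(a). For the upper bound, choose a finite $\mathcal S'\subset\mathcal S$ such that the law of the data under any $\Sigma\in\mathcal S$ is within $1/p$ in total variation of its law under some $\Sigma'\in\mathcal S'$. The error vectors on $\mathcal S'$ of random mixtures of rules \eqref{eq:rule} form a bounded convex set. By the separating hyperplane theorem, the infimum of their largest coordinate equals the supremum, over priors on $\mathcal S'$, of the infimum of their average. Theorem \ref{thm:main}(b) bounds the latter by $H(\ell^{14})/2+o(1)$.
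\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rw}]
Let $s=r\omega$ and $\phi_s(z)=\phi(z-\sqrt{2s\ell})$. Then
\[
J_G(\omega)=2r\ell\int\frac{p^{-2\beta}\phi_s^2}{(1-p^{-\beta})\phi+p^{-\beta}\phi_s}.
\]
Substituting $z=(x+\sqrt s)\sqrt{2\ell}$ gives $J_G(\omega)=p^{-h(s)+o(1)}$, where
\[
h(s)=\min_x\max\{\beta+x^2,\ 2\beta+2x^2-(x+\sqrt s)^2\}.
\]
This equals $2\beta-2s$ for $s\le\beta/3$, $(\beta+s)^2/(4s)$ for $\beta/3\le s\le\beta$, and $\beta$ for $s\ge\beta$. Thus $h$ is continuous and crosses $1-\chi$ exactly at $s=\rho_\chi(\beta)$. Since $J_G$ is monotone, $\cI/n=p^{1-\chi-h(r\omega)+o_P(1)}$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lam}]
Fix $k$ and a block of size $q$. Let $d_i=u_i^\top\Sigma u_i$; these are the oracle eigenvalues of \cite{LP,Lam}. The likelihood depends on the data only through the sample covariance matrices of the blocks. The reflection $I_q-2u_iu_i^\top$ preserves these matrices and the prior, so it commutes with the block of $\bar\Sigma_{m_k}$. Consequently both the Bayes estimator and LAM have the form $B=\sum_ib_iu_iu_i^\top$ in this block. For LAM, (F3) gives $b_i=\{1+O(\gamma)\}/d_i$ for all $i$ with high probability.

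For either estimator, the joint law of $(\Sigma,B)$ is invariant under rotations of the block. Since $q\ge\ell^4$, concentration on the sphere shows that each diagonal entry of $B$ and of $B\Sigma B$ is within $\gamma$ of the normalized trace over the block, except with probability $2e^{-c\ell^2}$. Thus, with high probability and simultaneously for all blocks, $j$ and $k$,
\[
\omega_j(B)=\frac{(q^{-1}\sum_ib_i)^2}{q^{-1}\sum_ib_i^2d_i}+O(\gamma)\le\frac1q\sum_i\frac1{d_i}+O(\gamma).
\]
The inequality is Cauchy--Schwarz, and for LAM it is an equality up to $O(\gamma)$. So \eqref{eq:stage} holds for LAM with a larger $C_0$, and Theorem \ref{thm:plug} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wishart}]
First omit the conditioning. In each block, let $W_m=\sum_{i\le m}\xi_i\xi_i^\top$. Conjugacy gives
\[
\bar\Sigma_m=\frac{\nu_0I_q+W_m}{\nu_0+m},\qquad E(\Omega\mid\cF_m)=(\nu+m)(\nu_0I_q+W_m)^{-1}.
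\]
Each $\nu_0\Omega_{jj}$ is chi-squared with $\nu$ degrees of freedom, so $E\max_j|\Omega_{jj}-(1+\alpha)/\alpha|\to0$. By Doob's inequality, uniformly in $j$ and $m$,
\[
(\bar\Sigma_m^{-1})_{jj}=\frac{\nu_0+m}{\nu+m}\cdot\frac{1+\alpha}{\alpha}+o_P(1).
\]
The first factor increases with $m$ and tends to $\{1+1/(\alpha+y)\}^{-1}$ at $m=m_0$. Hence $\max_j|\omega_j^*-\rho_\chi(\beta)/r^*|\to0$ in probability.

For large fixed $\kappa$, the Gaussian singular value bounds in \cite{DS} give $P(\Sigma\notin\cM)\le2pe^{-cq}$. Also $E\operatorname{tr}\Sigma^2\le Cp$, so $E\{(1+\|\Sigma\|_{op})1(\Sigma\notin\cM)\}\to0$. By Doob's inequality again, conditioning on $\Sigma\in\cM$ changes $\bar\Sigma_m$ by $o_P(1)$ in operator norm, uniformly in $m$. The limit of $\omega_j^*$ is therefore unchanged. The conditioned prior is rotation invariant within blocks, so the result follows from Corollaries \ref{cor:rw} and \ref{cor:lam}.
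\end{proof}

\end{document}
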